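\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{toom}{Toom's stability theorem}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\tmix}{t_{\mathsf{mix}}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Typ}{\mathcal{T}}

\title{Reversible cellular automata forget abruptly under positive\\
unbiased noise, but can remember under biased noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study reversible and surjective cellular automata whose cells pass
independently through a noisy channel after each step. In dimension $d\geq2$,
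we determine the strictly positive channels that make every reversible cellular
automaton ergodic: they are the doubly stochastic channels and those whose
output is independent of their input. Under every other strictly positive
channel, some reversible automaton stores a bit forever, and in three dimensions
reversible automata can compute reliably. For strictly positive doubly
stochastic channels, in every dimension, we identify the optimal exponent in
Taati's theorem on rapid forgetting. A hypercube of side $n$ mixes in
$(d/(2\gamma)+o(1))\log n$ steps, where $\ee^{-\gamma}$ is the spectral radius
of the dynamics on mean-zero square-integrable observables, and it does so
within a time window that is bounded in~$n$.
\end{abstract}

\section{Introduction}
\subsection{Background}

A computer that corrects errors has to dispose of the entropy they carry.
A logically reversible computer cannot erase anything, so one expects noise to
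overwhelm it. Aharonov, Ben-Or, Impagliazzo and Nisan~\cite{ABIN} proved a
statement of this kind for reversible circuits. Irreversible cellular automata
(CA), in contrast, can store and process information in spite of
noise~\cite{Toom,GR,Gacs}.

For surjective CA with positive additive noise, Marcovici, Sablik and
Taati~\cite{MST} proved convergence to the uniform Bernoulli measure from
shift-invariant initial measures. Taati~\cite{Taati} obtained convergence from
every initial configuration, with a rate: on a region of diameter $n$, the total
variation distance from equilibrium is at most
\begin{equation}\label{eq:taati}
  \alpha\,\ee^{-\beta t}n^{(d-1)/2}\qquad\text{for } t\geq a\log n+b .
\end{equation}
He noted that additive noise can be replaced by doubly stochastic noise.
Recently, Marcovici and Taati~\cite{MT} proved the bound
$\alpha\ee^{-\beta t}n^{d/2}$ for every positive-rate probabilistic CA with an
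invariant Bernoulli measure. These theorems give a sufficient condition for
forgetting and an upper bound $O(\log n)$ on the mixing time. We make both the
condition on the noise and the bound sharp.

First, we show that in dimension $d\geq2$ the double stochasticity of a positive
noise is \emph{necessary} for all reversible CA to forget, with one trivial
exception. That biased noise can serve as an entropy sink is the idea behind the
quantum refrigerator of Ben-Or, Gottesman and Hassidim~\cite{BGH}, which Shtanko
and Sharma~\cite{SS} adapted to local circuits. Those constructions use weak
noise and a prescribed layout of gates in space and time. Here the noise may be
arbitrarily strong and its bias arbitrarily small. Moreover, the same rule acts
at all cells and all times, on the given alphabet, with no noiseless clock or
addresses.

Second, in every dimension, we find the supremum of the admissible exponents
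$\beta$ in~\eqref{eq:taati}. We determine the mixing time of a hypercube up to
$O(\log\log n)$ steps and show that the mixing window is bounded. This part
applies to all the probabilistic CA considered in~\cite{MT}. Its model is the
work of Lubetzky and Sly~\cite{LS1,LS2} on cutoff for Glauber dynamics, where
total variation is reduced to $L^2$ distances on small boxes and the cutoff is
located using the infinite-volume spectral gap. They rely on detailed balance
and on monotonicity or a coalescing coupling, none of which we assume.
A recent general criterion for bounded windows is given by Pedrotti and
Salez~\cite{PS}.

Sections~\ref{sec:setting} and~\ref{sec:statement} contain the definitions and
the statements. Section~\ref{sec:decay} treats unbiased noise, and
Section~\ref{sec:biased}, which is independent of it, treats biased noise.
The consequences for information loss are drawn in Section~\ref{sec:loss}, and
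Section~\ref{sec:discussion} lists what remains open.

\subsection{Setting}\label{sec:setting}

\paragraph*{General notation}
The alphabet $\Sigma$ is finite and has at least two symbols. Distances in
$\ZZ^d$ are taken in the maximum norm, and intervals of cells or times are
integer intervals. We put $S_n=[0,n-1]^d$ and $A^{+k}=A+[-k,k]^d$. For measures
on $\Sigma^{\ZZ^d}$, the total variation distance between the marginals on a
finite set $A$ is written $\norm{\mu-\nu}_A$. Logarithms are natural, and $H$
denotes Shannon entropy.

\paragraph*{Cellular automata}
A \emph{sliding block map} between two configuration spaces on $\ZZ^d$ computes
each output symbol by one fixed rule from the input symbols within some
distance $r$, its \emph{radius}. A \emph{CA} is such a map from
$\Sigma^{\ZZ^d}$ to itself. It is \emph{reversible} if it has an inverse that is
a CA, and an \emph{involution} if it is its own inverse. In a
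\emph{probabilistic CA} (PCA), the rule gives a distribution for the new symbol,
and all cells are sampled independently. We identify a PCA with its transition
kernel $\Phi$, acting on measures by $\nu\mapsto\nu\Phi$ and on functions by
$f\mapsto\Phi f$. A CA is a special case of a PCA.

\paragraph*{Noise}
A \emph{noise} is a stochastic matrix $\theta$ on $\Sigma$. The associated
kernel $\Theta$ replaces each symbol $a$ with a sample from $\theta(a,\cdot)$,
independently at all cells. The \emph{perturbation} of a PCA $\Psi$ by $\theta$
is $\Phi=\Psi\Theta$, that is, $\Psi$ followed by the noise. We call $\theta$
\emph{positive} if all its entries are positive, \emph{unbiased} if it is doubly
stochastic, and \emph{biased} otherwise. Additive noise, given by
$\theta(a,b)=q(b-a)$ for a distribution $q$ on an Abelian group $\Sigma$, is
unbiased.

\paragraph*{Ergodicity}
A PCA $\Phi$ is \emph{ergodic} if there is a measure $\lambda$ to which
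$\nu\Phi^t$ converges weakly for every probability measure $\nu$. We then set
\[
  d_A(t)=\sup_x\norm{\Phi^t(x,\cdot)-\lambda}_A,\qquad
  \tmix(A,\varepsilon)=\inf\{t: d_A(t)\leq\varepsilon\}.
\]
The function $d_A$ is non-increasing. The PCA is \emph{exponentially ergodic} if
$d_A(t)\leq\alpha_A\ee^{-\beta t}$ for all finite $A$, with $\beta>0$
independent of~$A$.

\paragraph*{Invariant Bernoulli measures}
Our quantitative results hold under the following hypothesis.
\begin{itemize}
\item[(B)] $\Phi=\Psi\Theta$, and there is a strictly positive distribution
$\pi$ on $\Sigma$ such that $\pi\theta=\pi$, the PCA $\Psi$ preserves
$\lambda=\pi^{\otimes\ZZ^d}$, and the norm $\sigma$ of $\theta$ on the mean-zero
functions in $L^2(\pi)$ is less than~$1$.
\end{itemize}
Surjective CA preserve the uniform Bernoulli measure~\cite{Hedlund,MK}, and a
positive noise has $\sigma<1$ by the strict Jensen inequality. Hence (B) holds
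for every surjective CA with positive unbiased noise. For additive noise,
$\sigma$ is the largest modulus of a non-trivial Fourier coefficient of $q$, so
it is enough that $q$ is not supported on a coset of a proper subgroup.
By~\cite[Section~4.1]{MT}, (B) also holds for every PCA that has strictly
positive transition probabilities and an invariant Bernoulli measure.

Under (B), let $\rho_t$ be the norm of $\Phi^t$ on the mean-zero functions in
$L^2(\lambda)$. We have $\rho_{t+u}\leq\rho_t\rho_u$ and $\rho_1\leq\sigma$.
Therefore
\[
  \gamma=-\lim_{t\to\infty}\tfrac1t\log\rho_t
\]
exists and satisfies $\log(1/\sigma)\leq\gamma\leq\infty$. The number
$\ee^{-\gamma}$ is the spectral radius of $\Phi$ on mean-zero functions.

\subsection{Statement of the theorems}\label{sec:statement}

\begin{theorem}[Noises that force forgetting]\label{thm:class}
Let $d\geq2$ and let $\theta$ be a positive noise on $\Sigma$. The following are
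equivalent.
\begin{itemize}
\item[(i)] Every surjective CA on $\Sigma^{\ZZ^d}$, perturbed by $\theta$, is
exponentially ergodic.
\item[(ii)] Every reversible CA on $\Sigma^{\ZZ^d}$, perturbed by $\theta$, is
ergodic.
\item[(iii)] Either $\theta$ is unbiased or all its rows are equal.
\end{itemize}
\end{theorem}

The new implication is (ii)$\Rightarrow$(iii). The next two theorems describe
the two sides of this dichotomy more precisely.

\begin{theorem}[Sharp rate of forgetting]\label{thm:sharp}
Let $d\geq1$ and let $\Phi$ satisfy \textup{(B)}. For instance, $\Phi$ may be a
surjective CA with positive unbiased noise.
\begin{itemize}
\item[(a)] For every $\beta<\gamma$ there is $\alpha$ such that
\[
  d_A(t)\leq\alpha\,\abs{A}^{1/2}\ee^{-\beta t}
  \qquad\text{for all finite $A$ and all $t\geq0$.}
\]
If $\beta>\gamma$, there are no constants $\alpha,a,b,c$ such that
$d_{S_n}(t)\leq\alpha n^c\ee^{-\beta t}$ for all $n$ and all $t\geq a\log n+b$.
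\item[(b)] For every $\varepsilon\in(0,1)$, as $n\to\infty$,
\[
  \tmix(S_n,\varepsilon)=\min\{t:\rho_t\leq n^{-d/2}\}+O(\log\log n).
\]
In particular, $\tmix(S_n,\varepsilon)/\log n\to d/(2\gamma)$, where
$1/\infty=0$.
\item[(c)] There is a constant $C$ such that, for all $n\geq1$ and
$0<\varepsilon\leq1/2$,
\[
  \tmix(S_n,\varepsilon)-\tmix(S_n,1-\varepsilon)\leq C\log(1/\varepsilon).
\]
\end{itemize}
\end{theorem}

In the next statement, cells are written $(u,k)$ with $u\in\ZZ^2$ and
$k\in\ZZ^{d-2}$, and $\ZZ^2\times\{k\}$ is called \emph{plane}~$k$. When $d=2$
there is one plane, and $G$ is simply a map from $\{0,1\}$ to itself.

\begin{theorem}[Reliable computation with biased noise]\label{thm:biased}
Let $d\geq2$, and let $\theta$ be a positive biased noise on $\Sigma$ whose rows
are not all equal. Let $G$ be any CA on $\{0,1\}^{\ZZ^{d-2}}$ and let
$\varepsilon>0$. There exist an involution $F$ on $\Sigma^{\ZZ^d}$, a sliding
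block map $\Gamma:\Sigma^{\ZZ^d}\to\{0,1\}^{\ZZ^d}$, and probability measures
$\nu_0,\nu_1$ on $\Sigma^{\ZZ^2}$ with the following property.

Let $g\in\{0,1\}^{\ZZ^{d-2}}$, and let $(X^t)_{t\geq0}$ be a trajectory of $F$
perturbed by $\theta$ in which the planes of $X^0$ are independent and plane $k$
has distribution $\nu_{g_k}$. Then
\[
  \PP\big((\Gamma X^t)_{(u,k)}\neq(G^tg)_k\big)\leq\varepsilon
  \qquad\text{for all $t\geq0$ and all cells $(u,k)$.}
\]
\end{theorem}

\section{Decay of R\'enyi divergence}\label{sec:decay}

In this section we assume (B), and $r\geq1$ is a radius of $\Psi$. We use
$\sigma$ only as an upper bound, so we may take $0<\sigma<1$. Put
$M=1/\min\pi$. The norm $\norm{\cdot}_q$ is that of $L^q(\lambda)$, and
constants may depend on $\Psi$, $\theta$ and $d$.

We replace the entropy used in~\cite{Taati,MT} with the R\'enyi divergence of
order two. For a probability measure $\nu$, let $h^\nu_A$ be the density of its
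marginal on $A$ with respect to that of $\lambda$, and put
\[
  \chi_A(\nu)=\norm{h^\nu_A-1}_2,\qquad
  D_A(\nu)=\log\norm{h^\nu_A}_2^2=\log\big(1+\chi_A(\nu)^2\big).
\]
Both are non-decreasing in $A$. We write $\chi_A(t)$ and $D_A(t)$ for their
maxima over the measures $\nu=\Phi^t(x,\cdot)$. These maxima do not change when
$A$ is translated. By Jensen's inequality, $D_A$ dominates the Kullback--Leibler
divergence, so Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
  d_A(t)^2\leq D_A(t)/2 .
\end{equation}

The proof has two main ingredients. A cluster expansion bounds $D_A$ both by a
sum of local terms and in terms of the total variation distance. A localisation
argument then compares the local terms with $\rho_t$.

\subsection{Effect of noise on norms}

The first lemma is a form of the hypercontractivity theorem of Ahlswede and
G\'acs~\cite{AG}. Let $\Theta^*$ be the adjoint of $\Theta$ in $L^2(\lambda)$.
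It is the kernel of the noise $\theta^*(b,a)=\pi(a)\theta(a,b)/\pi(b)$, which
has the same $\pi$ and $\sigma$.

\begin{lemma}[Effect of noise on norms]\label{lem:hyper}
There is $s\in(1/2,1)$ such that $\norm{\Theta f}_q\leq\norm{f}_{sq}$ and
$\norm{\Theta^*f}_q\leq\norm{f}_{sq}$ for every $q\geq2$ and every function $f$
of finitely many cells.
\end{lemma}

\begin{proof}
Choose $p=2s\in(1,2)$ with $(p-1)M^{p-2}\geq\sigma^2$. Let $f\geq0$ be a
function of one cell with mean $1$, so that $f\leq M$. Taylor's formula gives
$\norm{f}_p^p\geq1+\frac12p(p-1)M^{p-2}\Var f$. By Bernoulli's inequality,
\[
  \norm{f}_p^2\geq1+\sigma^2\Var f\geq\norm{\Theta f}_2^2 .
\]
Homogeneity and $\abs{\Theta f}\leq\Theta\abs{f}$ extend this to all functions
of one cell. Since $p\leq2$, it extends to finitely many cells by the usual
induction with Minkowski's inequality (see~\cite[Chapters~9--10]{OD}).
For $q>2$, apply the case $q=2$ to $\abs{f}^{q/2}$ and use
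$\abs{\Theta f}^{q/2}\leq\Theta\abs{f}^{q/2}$. The proof for $\Theta^*$ is the
same.
\end{proof}

\subsection{Evolution of the divergence}

Hypercontractivity lets us pass between different norms at a small cost in
time, as in~\cite{DS}.

\begin{lemma}[Evolution of the divergence]\label{lem:evol}
There are $c,c'>0$ such that, for all finite $A$ and all $t,u\geq0$,
\begin{itemize}
\item[(i)] $D_A(t+u)\leq s^uD_{A^{+ru}}(t)$, and in particular
$D_A(u)\leq s^u\abs{A^{+ru}}\log M$;
\item[(ii)] $\chi_A(t+u)\leq\rho_t\,\chi_{A^{+rt}}(u)$;
\item[(iii)] $\chi_A(t+u)\leq2M^{s^u\abs{A^{+ru}}/2}\,d_{A^{+ru}}(t)$;
\item[(iv)] $\norm{h^\nu_A}_\infty\leq\exp(c'\ee^{-ct}\abs{A})$ for every
measure of the form $\nu=\Phi^t(x,\cdot)\Psi$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $h^{\nu\Theta}_A=\Theta^*h^\nu_A$. Since $\lambda\Psi=\lambda$, the
density $h^{\nu\Psi}_A$ is a conditional expectation of $h^\nu_{A^{+r}}$ under
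the joint law of one step of $\Psi$ started from $\lambda$. Hence
\begin{equation}\label{eq:dp}
  \norm{h^{\nu\Psi}_A}_q\leq\norm{h^\nu_{A^{+r}}}_q
  \qquad(1\leq q\leq\infty).
\end{equation}
Also, a function $f$ of the cells in a finite set $B$ satisfies
\begin{equation}\label{eq:sup}
  \norm{f}_\infty\leq M^{\abs{B}/q}\norm{f}_q .
\end{equation}

For a density $h$, Lemma~\ref{lem:hyper} and H\"older's inequality give
\[
  \norm{\Theta^*h}_2\leq\norm{h}_{2s}\leq\norm{h}_2^{2-1/s}\leq\norm{h}_2^s .
\]
Together with \eqref{eq:dp} and $D_A(0)\leq\abs{A}\log M$, this proves~(i).

Next, $\chi_A(\nu)$ is the maximum of $\nu(f)$ over the mean-zero functions $f$
of the cells in $A$ with $\norm{f}_2\leq1$. For such $f$, the function $\Phi^tf$
has mean zero, depends on $A^{+rt}$, and has $L^2$ norm at most $\rho_t$. This
proves~(ii). The kernel $\Psi$ is a contraction of each $L^q(\lambda)$, so
Lemma~\ref{lem:hyper} gives $\norm{\Phi^uf}_{2s^{-u}}\leq1$. Bounding
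$\norm{\Phi^uf}_\infty$ by~\eqref{eq:sup} proves~(iii).

For (iv), let $u=\lfloor t/2\rfloor$. Lemma~\ref{lem:hyper}, \eqref{eq:dp} and
(i) give
\[
  \log\norm{h^\nu_A}_{2s^{-u}}\leq\tfrac12D_{A^{+r(u+1)}}(t-u)
  \leq\tfrac12s^{t-u}\abs{A^{+r(t+1)}}\log M .
\]
Now use \eqref{eq:sup} and $\abs{A^{+k}}\leq(2k+1)^d\abs{A}$.
\end{proof}

\subsection{A cluster lemma}

Recall the orthogonal (Efron--Stein) decomposition
$L^2(\lambda)=\bigoplus_S\mathcal H_S$ over the finite sets
$S\subseteq\ZZ^d$~\cite[Chapter~8]{OD}. Here $\mathcal H_S$ consists of the
functions of the cells in $S$ that have mean zero in each of these variables.
The operators $\Theta$ and $\Theta^*$ preserve $\mathcal H_S$ and have norm at
most $\sigma^{\abs{S}}$ on it. Let $\hat\nu_S$ be the component of $h^\nu_A$ in
$\mathcal H_S$. It is the same for all $A\supseteq S$.

Fix a configuration $x$ and a time $t\geq1$, and put
\[
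  \nu=\Phi^{t-1}(x,\cdot)\Psi,\qquad \mu=\nu\Theta=\Phi^t(x,\cdot),
  \qquad \ell=2rt .
\]
Under both $\nu$ and $\mu$, patterns on sets at mutual distance greater than
$\ell$ are independent. A \emph{cluster} is a non-empty finite set that is
connected when cells within distance $\ell$ are joined. If $S$ has connected
components $C_1,\dots,C_j$, then $h^\mu_S=\prod_ih^\mu_{C_i}$, and hence
$\hat\mu_S=\prod_i\hat\mu_{C_i}$. With $C$ ranging over clusters, it follows
that $\norm{h^\mu_A}_2^2\leq\prod_{C\subseteq A}(1+\norm{\hat\mu_C}_2^2)$.
Therefore
\begin{equation}\label{eq:V}
  D_A(\mu)\leq V_A:=\sum_{C\subseteq A}\norm{\hat\mu_C}_2^2 .
\end{equation}

A truncation of long connected terms, in trace norm, was proved for noisy local
circuits by Nelson, Rajakumar and Gullans~\cite{NRG}. Part~(i) below is an $L^2$
statement of a similar kind. Part~(ii) is a converse to Pinsker's inequality
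whose constant does not depend on the region.

\begin{lemma}[Cluster lemma]\label{lem:cluster}
There are constants $K$ and $t_0\geq2$ such that, for all $x$ and all
$t\geq t_0$,
\begin{itemize}
\item[(i)] $\sum_{C\ni i,\ \abs{C}\geq k}\norm{\hat\mu_C}_2^2\leq K\sigma^k$ for
every cell $i$ and every $k\geq0$;
\item[(ii)] $V_A\leq K/\big(1-d_{A^{+r}}(t-1)\big)$ for every finite $A$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $z=1/(2\cdot9^d)$ and $w=z^2/2$, and fix an integer $L\geq1$ with
$\sigma^{L/2^{d+1}}\leq w$. Partition $\ZZ^d$ by a grid into hypercubes of side
$L\ell$, called tiles. Tiles at distance $1$ are adjacent. A connected set of
$j$ vertices in a graph can be traversed, from any of them, by a walk with at
most $2j$ points. Thus at most $9^{dj}$ connected sets of $j$ tiles contain a
given tile, and
\begin{equation}\label{eq:animals}
  \sum_{U\text{ connected, containing a given tile}}z^{\abs{U}}\leq1 .
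\end{equation}

The set $U(C)$ of tiles meeting a cluster $C$ is connected. Along a walk
traversing $C$, any $L$ consecutive points meet at most $2^d$ tiles. Hence
$\abs{U(C)}\leq2^d(1+2\abs{C}/L)$, which gives
$\sigma^{\abs{C}}\leq\sigma^{-L/2}w^{\abs{U(C)}}$. Since
$\hat\mu_C=\Theta^*\hat\nu_C$, we get
\begin{equation}\label{eq:weight}
  \norm{\hat\mu_C}_2^2\leq
  \sigma^{\abs{C}-L/2}\,w^{\abs{U(C)}}\norm{\hat\nu_C}_2^2 .
\end{equation}
A tile has $(2Lrt)^d$ cells. By Lemma~\ref{lem:evol}(iv), we can choose $t_0$ so
that for $t\geq t_0$ the density of $\nu$ on any union of $j$ tiles is at most
$2^j$. A density $h$ satisfies $\norm{h}_2^2\leq\norm{h}_\infty$, so
\[
  \sum_{C:\,U(C)=U}\norm{\hat\nu_C}_2^2\leq2^{\abs{U}} .
\]
As $2w\leq z$, \eqref{eq:animals} and \eqref{eq:weight} show that the sum in~(i)
is at most $\sigma^{k-L/2}$.

For (ii), we construct a statistic that separates $\nu$ from $\lambda$. Define
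\[
  f_U=\sum_{C\subseteq A:\,U(C)=U}\hat\nu_C,\qquad
  f=\sum_Uw^{\abs{U}}f_U,\qquad
  y_U=w^{\abs{U}/2}\norm{f_U}_2,\qquad W=\sum_Uy_U^2 .
\]
By \eqref{eq:weight}, $V_A\leq\sigma^{-L/2}W$, and we may assume $W>0$.
Orthogonality gives $\lambda(f)=0$, $\nu(f)=W$ and $\Var_\lambda f\leq W$.
Write $U\sim U'$ if a tile of $U$ is equal or adjacent to a tile of $U'$.
Otherwise, $f_U$ and $f_{U'}$ are independent under $\nu$. By the bound on the
density, the norm of $w^{\abs{U}}f_U$ in $L^2(\nu)$ is at most
$w^{\abs{U}}2^{\abs{U}/2}\norm{f_U}_2=z^{\abs{U}}y_U$. Using
$2y_Uy_{U'}\leq y_U^2+y_{U'}^2$ and \eqref{eq:animals}, we obtain
\[
  \Var_\nu f\leq\sum_{U\sim U'}z^{\abs{U}+\abs{U'}}y_Uy_{U'}
  \leq\sum_Uy_U^2z^{\abs{U}}\sum_{U'\sim U}z^{\abs{U'}}
  \leq\sum_Uy_U^2\,z^{\abs{U}}\,3^d\abs{U}\leq W .
\]
Chebyshev's inequality for the event $\{f>W/2\}$ now gives
$\norm{\nu-\lambda}_A\geq1-8/W$. On the other hand,
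$\norm{\nu-\lambda}_A\leq d_{A^{+r}}(t-1)$. Both claims follow with
$K=8\sigma^{-L/2}$.
\end{proof}

\begin{proposition}[Divergence of an arbitrary region]\label{prop:upper}
There is a constant $K_1$ such that
\[
  D_A(t)\leq\abs{A}\,\big(\rho_{t-u}^2+K\sigma^k\big)
\]
for all finite $A$ and all integers $t\geq t_0$, $k\geq1$ and $u$ with
$K_1\log(kt)\leq u\leq t$.
\end{proposition}

\begin{proof}
Let $B=[-k\ell,k\ell]^d$. A cluster that contains $i$ and has fewer than $k$
cells lies in $i+B$. So \eqref{eq:V} and Lemma~\ref{lem:cluster}(i) give
$D_A(t)\leq\abs{A}(\chi_B(t)^2+K\sigma^k)$. By parts (i) and (ii) of
Lemma~\ref{lem:evol},
\[
  \chi_B(t)^2\leq\rho_{t-u}^2\big(M^{s^u\abs{B^{+rt}}}-1\big).
\]
Since $\abs{B^{+rt}}\leq(7rkt)^d$, the last factor is at most $1$ if $K_1$ is
large enough.
\end{proof}

\subsection{A localisation lemma}

The norm $\rho_t$ involves observables of arbitrarily large support. The next
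lemma shows that it can be detected in a small hypercube.

\begin{lemma}[Localisation lemma]\label{lem:local}
For all integers $t,k\geq1$, we have $\rho_t\leq2\chi_{S_P}(t)+\sigma^k$, where
$P=4dkrt$.
\end{lemma}

\begin{proof}
Let $\ell=2rt$. For $a\in S_P$, let $\Lambda_a=a+S_{P-\ell}+P\ZZ^d$. This is a
union of hypercubes $B_1,B_2,\dots$ whose enlargements $B_j^{+rt}$ are disjoint.
On functions of the cells in finitely many of the $B_j$, the operator $\Phi^t$
is the tensor product of its restrictions, which map functions on $B_j$ to
functions on $B_j^{+rt}$. Each factor fixes the constants. It maps mean-zero
functions to mean-zero functions, with norm at most
$\min\{1,\chi_{S_P}(t)\}$. Splitting each factor into these two orthogonal
parts, we see that
\begin{equation}\label{eq:tensor}
  \norm{\Phi^tg}_2\leq\chi_{S_P}(t)\norm{g}_2
\end{equation}
for every mean-zero function $g$ of finitely many cells of $\Lambda_a$.

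Let $f=\sum_Sf_S$, with $f_S\in\mathcal H_S$, be a mean-zero function of
finitely many cells with $\norm{f}_2=1$. Write $f=f'+f''$, where $f'$ collects
the terms with $\abs{S}\leq k$. Then
$\norm{\Phi^tf''}_2\leq\norm{\Theta f''}_2\leq\sigma^k$. If $\abs{S}\leq k$, the
proportion $p_S$ of those $a\in S_P$ with $S\subseteq\Lambda_a$ is at least
$1-kd\ell/P=1/2$. Thus $f'$ is the average over $a$ of the functions
\[
  g_a=\sum_{S\subseteq\Lambda_a,\ \abs{S}\leq k}f_S/p_S ,
\]
which have mean zero and norm at most $2$. By \eqref{eq:tensor},
$\norm{\Phi^tf'}_2\leq2\chi_{S_P}(t)$. Functions of finitely many cells are
dense in $L^2(\lambda)$, so the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}[Proof of (a)]
We may assume $\beta>0$. If $\beta<\gamma$, apply
Proposition~\ref{prop:upper} with $k=t^2$ and $u=\lceil3K_1\log t\rceil$. It
gives $D_A(t)\leq\abs{A}\ee^{-2\beta t}$ for all $t$ beyond a threshold that is
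independent of $A$. The bound follows from \eqref{eq:pinsker}, with $\alpha$
chosen to cover the remaining times.

Conversely, suppose that $d_{S_n}(t)\leq\alpha n^c\ee^{-\beta t}$ whenever
$t\geq a\log n+b$. Take $k=t^2$ in Lemma~\ref{lem:local}, so that $P=O(t^3)$.
Choose $u=O(\log t)$ with $M^{s^u(P+2ru)^d/2}\leq2$. For large $t$,
Lemma~\ref{lem:evol}(iii) gives
\[
  \rho_t\leq8\,d_{S_{P+2ru}}(t-u)+\sigma^{t^2}\leq\ee^{-\beta t+O(\log t)} .
\]
Hence $\gamma\geq\beta$.
\end{proof}

\begin{proof}[Proof of (c)]
By (a), $\tmix(S_n,\varepsilon)=O(\log n+\log(1/\varepsilon))$. This proves the
claim if $n$ is bounded or $\varepsilon\leq1/n$. So let $n$ be large and
$1/n<\varepsilon\leq1/2$. Put
\[
  t=\max\{t_0,\ \tmix(S_n,1-\varepsilon)+1\},
\]
which is $O(\log n)$ uniformly in $\varepsilon$. By
Lemma~\ref{lem:cluster}(ii), $V_B\leq K/\varepsilon$ for every hypercube $B$ of
side $n-2r$ and every initial configuration.

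Consider the at most $5^d$ hypercubes $v+S_{n-2r}$ with
$v\in\lfloor n/2\rfloor\ZZ^d\cap S_{2n}$. A cluster in $S_{2n}$ with fewer than
$n/(8rt)$ cells has all its cells within distance $n/4$ of one another, so it
lies in one of these hypercubes. By Lemma~\ref{lem:cluster}(i), the other
clusters contribute at most $K(2n)^d\sigma^{n/(8rt)}\leq1$ to $V_{S_{2n}}$.
Hence, with $K_2=5^dK+1$, \eqref{eq:V} gives
\begin{equation}\label{eq:warm}
  D_{S_{2n}}(t)\leq K_2/\varepsilon .
\end{equation}
Let $u$ be the least integer with $s^uK_2\leq\varepsilon^3$. Then
$u=O(\log(1/\varepsilon))=O(\log n)$, so $2ru\leq n$. By
Lemma~\ref{lem:evol}(i), $D_{S_n}(t+u)\leq\varepsilon^2$. Thus
$\tmix(S_n,\varepsilon)\leq t+u$ by~\eqref{eq:pinsker}.
\end{proof}

\begin{proof}[Proof of (b)]
By (c), it is enough to treat $\varepsilon=1/2$. Let
$t_n^*=\min\{t:\rho_t\leq n^{-d/2}\}$. The definition of $\gamma$ gives
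$t_n^*/\log n\to d/(2\gamma)$. Put $k=\lceil(\log n)^2\rceil$.

For the upper bound, let $u=\lceil4K_1\log\log n\rceil$ and $t=t_n^*+2u$. For
large $n$, Proposition~\ref{prop:upper} applies and gives
$D_{S_n}(t)\leq\sigma^{2u}+Kn^d\sigma^k$, which tends to $0$. Hence
$\tmix(S_n,1/2)\leq t_n^*+O(\log\log n)$.

For the lower bound, let $t=\max\{t_0,\tmix(S_n,1/2)+1\}$ and
$P=4dkrt=O((\log n)^3)$. We use the packing idea of the bootstrap lemma
in~\cite{Taati}. Place $\lfloor2n/(P+2rt)\rfloor^d$ disjoint translates of
$S_P^{+rt}$ in $S_{2n}$, and start each of them with a pattern that attains the
maximum $D_{S_P}(t)$. At time $t$, the corresponding translates of $S_P$ are
independent, so their divergences add. By \eqref{eq:warm},
\[
  \lfloor2n/(P+2rt)\rfloor^d\,D_{S_P}(t)\leq2K_2 .
\]
Thus $\chi_{S_P}(t)^2=O(n^{-d}(\log n)^{3d})$, and Lemma~\ref{lem:local} gives
$\rho_t=O(n^{-d/2}(\log n)^{3d/2})$. Since $\rho_{t+u}\leq\sigma^u\rho_t$, we
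conclude that $t_n^*\leq t+O(\log\log n)$.
\end{proof}

\section{Removal of entropy by biased noise}\label{sec:biased}

We now assume the hypotheses of Theorem~\ref{thm:biased}. Let $\theta_{\min}$
and $\theta_{\max}$ be the extreme entries of $\theta$, and put
$\kappa=\abs{\Sigma}\theta_{\min}$. All three numbers lie strictly between $0$
and $1$. In this section, $\norm{\cdot}$ is the $\ell^1$ norm on row vectors
indexed by $\Sigma$. We always have $\norm{v\theta}\leq\norm{v}$. Subtracting
$\theta_{\min}$ from every entry of $\theta$ shows that
\begin{equation}\label{eq:doeblin}
  \norm{v\theta}\leq(1-\kappa)\norm{v}
  \qquad\text{if the entries of $v$ add up to $0$.}
\end{equation}

Let $\pi$ be the unique stationary distribution of $\theta$. It is strictly
positive, and it is not uniform because $\theta$ is biased. Hence
$H(p)>H(\pi)$ for all distributions $p$ near the uniform one. These cannot all
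satisfy $p\theta=\pi$, since otherwise every row of $\theta$ would be $\pi$. So
we can fix a strictly positive distribution $p$ with
\begin{equation}\label{eq:p}
  H(p)>H(\pi),\qquad \Delta:=\norm{p\theta-\pi}>0 .
\end{equation}
The three distributions $\pi$, $p$ and $p\theta$ are distinct.

Here is the plan. Where the CA does nothing, the noise drives the symbol
frequencies to $\pi$. By~\eqref{eq:p}, words with frequencies $\pi$ can be
exchanged reversibly for words with frequencies $p$. One step later these have
frequencies $p\theta$, which reveals that an exchange has just taken place.
Exchanges are made only next to a rare marker that the noise itself creates, so
most of the lattice is left to relax. In this way a large region can send one
bit to the next time step. A majority rule then corrects the transmission
errors.

\subsection{Three kinds of words}

Name two of the symbols $0$ and $1$. Let $n$ be a large integer, depending only
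on $\theta$ and $p$, and set
\[
  m=\lceil(\log n)^2\rceil,\qquad N=n+m+2,\qquad
  \xi=\tfrac12\theta_{\min}^{\,m+2},\qquad \eta=\exp(-n^{1/4}).
\]
Asymptotic notation refers to $n\to\infty$. Note that $\theta_{\max}^m$ and
$(1-\kappa)^m$ decay faster than every power of $n$, and that
$m\eta=o(\xi^2)$.

Let $\#w$ be the vector of symbol counts of a word $w$. Subwords are always
contiguous. For a strictly positive distribution $p'$, call $y\in\Sigma^n$
\emph{$p'$-balanced} if $\norm{\#w-\abs{w}p'}\leq n^{3/4}$ for every subword $w$
of $y$. Let $\Typ(p')$ be the set of $p'$-balanced words that do not contain
$0^m$. Under i.i.d.\ sampling from $p'$, this set has probability $1-o(1)$, by
Hoeffding's inequality and a union bound. Each of its elements has probability
$\exp(-nH(p')+o(n))$. Hence $\abs{\Typ(p')}=\exp(nH(p')+o(n))$. For large $n$,
the sets $\Typ(\pi)$, $\Typ(p)$ and $\Typ(p\theta)$ are disjoint, and
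by~\eqref{eq:p} we can fix an injection $\iota:\Typ(\pi)\to\Typ(p)$.

The \emph{body} of a word of length $N$ is what remains after deleting its first
$m+1$ symbols and its last symbol. A \emph{framed word} is a word $0^m1y1$ whose
body $y\in\Sigma^n$ does not contain $0^m$. A framed word is
\begin{itemize}
\item \emph{blank} if $y\in\Typ(\pi)$,
\item \emph{loaded} if $y\in\iota(\Typ(\pi))$,
\item a \emph{signal} if $y\in\Typ(p\theta)$.
\end{itemize}
The \emph{segment} of a cell $i$ is $\{i,i+e_1,\dots,i+(N-1)e_1\}$, where $e_1$
is the first basis vector. We write $x[i]$ for the word that a configuration $x$
has on this segment, and we say that this word \emph{occurs at}~$i$.

Given a \emph{control field} $b\in\{0,1\}^{\ZZ^d}$, define $F_bx$ by making the
exchange
\[
  0^m1y1\ \longleftrightarrow\ 0^m1\iota(y)1\qquad(y\in\Typ(\pi))
\]
at each cell $i$ where $b_i=1$ and a blank or loaded word occurs. This is the
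marker method of symbolic dynamics~\cite{Hedlund,BLR}, applied to a classical
non-overlapping code.

\begin{lemma}[Exchanges are reversible]\label{lem:marker}
The map $F_b$ is well defined, and $F_bF_bx=x$. Signals occur at the same cells
in $x$ and in $F_bx$.
\end{lemma}

\begin{proof}
A non-empty proper suffix of a framed word is never a prefix of a framed word.
Indeed, it ends with $1$, whereas prefixes of length at most $m$ do not, and it
does not begin with $0^m$, whereas longer prefixes do. Thus distinct occurrences
of framed words are disjoint, and $F_b$ is well defined. Wherever a framed word
occurs in $x$, one occurs in $F_bx$. Any other occurrence in $F_bx$ would be
disjoint from these, so it would consist of unchanged cells and would already be
present in $x$. Hence framed words occur at the same cells in $x$ and $F_bx$,
and the claims follow.
\end{proof}

\subsection{Effect of noise on words}

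Call a pair $(w,w')$ of words of length $N$ \emph{regular} if
$\norm{\#w'_J-(\#w_J)\theta}\leq n^{2/3}$ for every interval $J$ of positions.

\begin{lemma}[Effect of noise on words]\label{lem:words}
Let $n$ be large, let $w\in\Sigma^N$, and let $w'$ be obtained by applying the
noise to $w$.
\begin{itemize}
\item[(i)] The pair $(w,w')$ is irregular with probability at most $\eta$.
\item[(ii)] The word $w'$ is framed with probability at most $\theta_{\max}^m$.
\item[(iii)] If the body of $w$ is $\pi$-balanced, then $w'$ is blank with
probability at least $\xi$. If it is $p$-balanced, then $w'$ is a signal with
probability at least $\xi$.
\end{itemize}
\end{lemma}

\begin{proof}
By Hoeffding's inequality, the probability in (i) is at most
\[
  2\abs{\Sigma}N^2\exp\big(-2n^{4/3}/(\abs{\Sigma}^2N)\big)\leq\eta .
\]
Part (ii) holds because framed words begin with $0^m$. For (iii), suppose that
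the body of $w$ is $p'$-balanced. If the pair is regular, then the body of $w'$
is $p'\theta$-balanced, by \eqref{eq:doeblin} and the inequality
$(1-\kappa)n^{3/4}+n^{2/3}\leq n^{3/4}$. So the body of $w'$ is in
$\Typ(p'\theta)$ with probability at least $1-\eta-n\theta_{\max}^m\geq1/2$.
Independently of the body, the other $m+2$ symbols take the required values with
probability at least $\theta_{\min}^{m+2}$.
\end{proof}

\subsection{A transmission lemma}

Let $R\geq N$ be an integer, to be chosen after $n$. Define the sliding block
map $\Gamma$ by setting $(\Gamma x)_{(u,k)}=1$ if and only if signals occur in
$x$ at no fewer than $\xi^2R^2/4$ cells of $(u+[-R,R]^2)\times\{k\}$.

Consider a \emph{controlled process}, in which
\[
  Y^\tau=F_{b^\tau}X^{\tau-1}
\]
and $X^\tau$ is obtained from $Y^\tau$ by applying fresh noise. The control
field $b^\tau$ may be any function of the past.

For the analysis only, partition the lattice into the \emph{blocks}
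$Q_{z,k}=(Rz+[0,R-1]^2)\times\{k\}$, indexed by $(z,k)\in\ZZ^2\times\ZZ^{d-2}$.
Call a block $Q$ \emph{faulty at time $\tau$} if, for some
$E\subseteq\Sigma^N\times\Sigma^N$, the number of cells $i\in Q$ with
$(Y^\tau[i],X^\tau[i])\in E$ differs by more than $\eta R^2$ from its
conditional expectation given $Y^\tau$. A segment meets fewer than $2N$
segments, so the conditional variance of each such number is at most $2NR^2$. By
Chebyshev's inequality,
\begin{equation}\label{eq:fault}
  \PP(\text{$Q$ is faulty at time $\tau$}\mid\text{the past before time $\tau$})
  \leq\delta_R:=\frac{2^{\abs{\Sigma}^{2N}}\,2N}{\eta^2R^2}.
\end{equation}
For fixed $n$, this tends to $0$ as $R\to\infty$. Given the past, faults at time
$\tau$ in blocks whose indices are at mutual distance at least $2$ are
independent, because they involve the noise at disjoint sets of cells.

\begin{lemma}[Transmission lemma]\label{lem:transmit}
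The following holds for all sufficiently large $n$ and all $R\geq N$. Let
$Q=Q_{z,k}$, and let $Q^+$ be the union of the $25$ blocks $Q_{z',k}$ with
$z'\in z+[-2,2]^2$. Suppose that none of these blocks is faulty at any time in
$[t-m-1,t]$, and that $b^t$ has a constant value $c\in\{0,1\}$ on $Q^+$. Then
$(\Gamma X^t)_i=c$ for every $i\in Q$.
\end{lemma}

\begin{proof}
The argument is deterministic, and it assumes nothing about the earlier control
fields. For $i\in Q$, the window defining $(\Gamma X^t)_i$ contains $Q$ and is
contained in the nine central blocks of $Q^+$. Call a cell $j$ \emph{clean} if
$(Y^\tau[j],X^\tau[j])$ is regular for all $\tau\in[t-m-1,t]$. By
Lemma~\ref{lem:words}(i) and the absence of faults, each block of $Q^+$ contains
at most $2(m+2)\eta R^2$ cells that are not clean.

\smallskip\noindent\emph{Case $c=0$.}
Since $18(m+2)\eta<\xi^2/4$, it is enough to show that $X^t[j]$ is not a signal
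when $j$ is a clean cell of the nine central blocks. For the intervals $J$
contained in the segment of $j$, including the empty one, put
\[
  e_J(x)=\norm{(\#x_J-\abs{J}\pi)\theta},\qquad
  e(x)=\max_J\big(e_J(x)-\Delta\abs{J}\big).
\]
Then $0\leq e(x)\leq2N$. Every subword $w$ of a blank or loaded word satisfies
\[
  \norm{(\#w-\abs{w}\pi)\theta}\leq\Delta\abs{w}+n^{3/4}+2(m+2)
  \leq\Delta\abs{w}+2n^{3/4}.
\]
As $\abs{J}\leq N$, the exchanges made in one step affect at most a prefix and a
suffix of $J$. Each of these is replaced by such a subword, and the remaining
interval is unchanged. The triangle inequality therefore gives
\begin{equation}\label{eq:swap}
  e(Y^\tau)\leq e(X^{\tau-1})+4n^{3/4}.
\end{equation}
For $\tau\in[t-m-1,t]$, regularity and \eqref{eq:doeblin} give
\begin{equation}\label{eq:relax}
  e_J(X^\tau)\leq(1-\kappa)e_J(Y^\tau)+n^{2/3},
\end{equation}
and hence $e(X^\tau)\leq(1-\kappa)e(Y^\tau)+n^{2/3}$. Alternating this with
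\eqref{eq:swap} $m$ times, starting from $Y^{t-m-1}$, we get
\[
  e(Y^{t-1})\leq2N(1-\kappa)^m+5n^{3/4}/\kappa=o(n).
\]

Now let $J$ be the position of the body in the segment of $j$. By
\eqref{eq:relax}, $e_J(X^{t-1})\leq(1-\kappa)\Delta n+o(n)$. Every segment
meeting that of $j$ starts in $Q^+$, where $b^t=0$. So $Y^t[j]=X^{t-1}[j]$, and
regularity at time $t$ gives
\[
  \norm{\#X^t_J-n\pi}\leq e_J(X^{t-1})+n^{2/3}\leq(1-\kappa)\Delta n+o(n).
\]
For a signal, the left-hand side would be at least $\Delta n-n^{3/4}$. Hence
$X^t[j]$ is not a signal.

\smallskip\noindent\emph{Case $c=1$.}
Call $j\in Q$ \emph{quiet} if, for every $\tau\in[t-m-1,t-2]$, no framed word of
$X^\tau$ meets the segment of $j$. Such a word would occur at a cell of the nine
central blocks, and each occurrence meets fewer than $2N$ segments. By
Lemma~\ref{lem:words}(ii) and the absence of faults, at most
$18mN(\theta_{\max}^m+\eta)R^2$ cells of $Q$ are not quiet. So, for large $n$,
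at least $3R^2/4$ cells of $Q$ are both clean and quiet.

For such a cell $j$, the word $Y^{t-1}[j]$ is obtained from $Y^{t-m-1}[j]$ by
$m$ regular noise steps and no exchange. By \eqref{eq:doeblin}, every interval
$J$ in its segment satisfies
\[
  \norm{\#Y^{t-1}_J-\abs{J}\pi}\leq2N(1-\kappa)^m+n^{2/3}/\kappa\leq n^{3/4}.
\]
Thus the body of $Y^{t-1}[j]$ is $\pi$-balanced. Since $Q$ is not faulty at time
$t-1$, Lemma~\ref{lem:words}(iii) shows that blank words occur in $X^{t-1}$ at
no fewer than $(3\xi/4-\eta)R^2$ cells of $Q$. Since $b^t=1$ on $Q$, they all
become loaded in $Y^t$. By the same lemma and the absence of a fault at time
$t$, signals occur in $X^t$ at no fewer than
\[
  \big(\xi(3\xi/4-\eta)-\eta\big)R^2\geq\xi^2R^2/4
\]
cells of $Q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:biased}}

We correct errors within each plane by a majority rule of Toom's type, and we
run $G$ across the planes, following G\'acs and Reif~\cite{GR}. A monotone CA
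$T$ on $\{0,1\}^{\ZZ^d}$ that fixes the all-$0$ configuration is an
\emph{eroder} if every configuration with finitely many $1$s reaches the all-$0$
configuration in finitely many steps. We need the following form of the theorem
of~\cite{Toom}, in which the errors need not be independent.

\begin{toom}
For every eroder $T$ and every $\varepsilon>0$, there is $\delta>0$ with the
following property. Let $(\omega^t)_{t\geq-1}$ be random configurations in
$\{0,1\}^{\ZZ^d}$ with $\omega^{-1}\equiv0$. Suppose that
\[
  \PP\big(\omega^t_i\neq(T\omega^{t-1})_i\text{ for all }(i,t)\in\Lambda\big)
  \leq\delta^{\abs{\Lambda}}
\]
for every finite $\Lambda\subseteq\ZZ^d\times\{0,1,\dots\}$. Then
$\PP(\omega^t_i=1)\leq\varepsilon$ for all $i$ and $t$.
\end{toom}

\begin{proof}[Proof of Theorem~\ref{thm:biased}]
Fix $n$ as in Lemma~\ref{lem:transmit}. Let $r$ be a radius of $G$, and let
\[
  v_1=(-10,5),\qquad v_2=(5,-10),\qquad v_3=(5,5).
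\]

\smallskip\noindent\emph{The automaton.}
Given a configuration $x$ and a cell $(u,k)$, apply $G$ to each of the three
configurations $k'\mapsto(\Gamma x)_{(u+Rv_j,k')}$, for $j=1,2,3$. Let
$b(x)_{(u,k)}$ be the majority of the three resulting values at $k$. Define
\[
  Fx=F_{b(x)}x .
\]
This rule is local and commutes with all translations, so $F$ is a CA. The field
$b(x)$ depends only on where signals occur in $x$. By Lemma~\ref{lem:marker},
$b(Fx)=b(x)$, and hence $FFx=x$.

\smallskip\noindent\emph{The initial configuration.}
Start a controlled process from $X^{-m-2}\equiv0$. Use the control
$b^\tau_{(u,k)}=g_k$ for $\tau\leq0$, and $b^\tau=b(X^{\tau-1})$ for
$\tau\geq1$. Up to time $0$ the planes evolve independently, and the law of
plane $k$ depends only on $g_k$. This defines $\nu_0$ and $\nu_1$. From time $0$
on, the process is a trajectory of $F$ perturbed by $\theta$.

\smallskip\noindent\emph{Comparison with an eroder.}
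Define a monotone CA $T$ by setting $(T\omega)_{(z,k)}=1$ if and only if
$\omega$ has a $1$ in at least two of the three sets
\[
  \big(z+v_j+[-2,2]^2\big)\times\big(k+[-r,r]^{d-2}\big),\qquad j=1,2,3 .
\]
Let $L_1(z)=z_1$, $L_2(z)=z_2$ and $L_3(z)=-z_1-z_2$. For $i\neq j$, we have
$L_i\geq1$ on $v_j+[-2,2]^2$. Thus, for each $i$, an application of $T$ lowers
the maximum of $L_i(z)$ over the positions $(z,k)$ of the $1$s by at least $1$.
As $L_1+L_2+L_3=0$, the three maxima have a non-negative sum as long as a $1$
remains. So $T$ is an eroder.

For $t\geq0$, let $\zeta^t_{(z,k)}=1$ if a block $Q_{z',k}$ with
$z'\in z+[-2,2]^2$ is faulty at some time in $[t-m-1,t]$, and let
$\zeta^t_{(z,k)}=0$ otherwise. Put
\[
  \omega^{-1}\equiv0,\qquad \omega^t=\max\{T\omega^{t-1},\zeta^t\}.
\]
We claim that for $t\geq0$,
\begin{equation}\label{eq:compare}
  \omega^t_{(z,k)}=0\quad\Longrightarrow\quad
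  (\Gamma X^t)_i=(G^tg)_k\ \text{ for all }i\in Q_{z,k}.
\end{equation}
Suppose that $\omega^t_{(z,k)}=0$. Then $\zeta^t_{(z,k)}=0$, so by
Lemma~\ref{lem:transmit} it is enough to check that $b^t=(G^tg)_k$ on
$Q_{z,k}^+$. For $t=0$ this holds by definition. For $t\geq1$, the configuration
$\omega^{t-1}$ vanishes on two of the three sets above. By induction,
$\Gamma X^{t-1}$ agrees with $G^{t-1}g$ on the blocks indexed by these two sets.
At every cell of $Q_{z,k}^+$, two of the three votes defining $b(X^{t-1})$ are
therefore equal to $(G^tg)_k$. This proves~\eqref{eq:compare}.

\smallskip\noindent\emph{The error bound.}
The process $\omega$ deviates from the rule $T$ only where $\zeta=1$. Let
$\Lambda\subseteq\ZZ^d\times\{0,1,\dots\}$ be finite, and put
$K_3=(4m+7)^{d+1}$. We can select greedily at least $\abs{\Lambda}/K_3$ points
of $\Lambda$ at mutual distance greater than $2m+3$. If $\zeta=1$ on $\Lambda$,
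then each selected point has a fault at one of $25(m+2)$ space-time positions
within distance $m+1$ of it. Positions belonging to different selected points
are at distance at least $2$. We take a union bound over these choices and
condition on the past one time step at a time. By \eqref{eq:fault} and the
conditional independence stated after it,
\[
  \PP(\zeta=1\text{ on }\Lambda)\leq
  \big(25(m+2)\delta_R\big)^{\abs{\Lambda}/K_3},
\]
provided that $25(m+2)\delta_R\leq1$. None of $T$, $m$ and $K_3$ depends on $R$,
and $\delta_R\to0$. For large $R$, Toom's theorem therefore gives
$\PP(\omega^t_{(z,k)}=1)\leq\varepsilon$ for all $t$, $z$, $k$ and $g$.
Together with \eqref{eq:compare}, this completes the proof.
\end{proof}

\section{Information loss}\label{sec:loss}

\subsection{When information must be lost}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
If $\theta$ is unbiased, then (i) follows from Theorem~\ref{thm:sharp}(a). If
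its rows are equal, then one step produces the same Bernoulli measure from every
configuration, and (i) holds again. Clearly (i) implies (ii).

Suppose that (iii) fails. Apply Theorem~\ref{thm:biased} with $G$ the identity
and $\varepsilon=1/3$. At all times, the local event $\{(\Gamma X^t)_0=1\}$ has
probability at most $1/3$ if $g\equiv0$, and at least $2/3$ if $g\equiv1$. So
the perturbed involution is not ergodic. Taking limit points of the time
averages shows that it has at least two invariant measures.
\end{proof}

For unbiased noise that is not positive, the condition $\sigma<1$, with $\pi$
uniform, is also exact, in every dimension. It is sufficient by
Theorem~\ref{thm:sharp}. If $\sigma=1$, there is a non-constant function $f$ on
$\Sigma$ with $\norm{\theta f}_2=\norm{f}_2$. Equality in Jensen's inequality
gives $f(b)=(\theta f)(a)$ whenever $\theta(a,b)>0$. Thus $f$ and $\theta f$
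have the same distribution under $\pi$, and some permutation $\varsigma$ of
$\Sigma$ satisfies $(\theta f)\circ\varsigma=f$. The reversible CA that applies
$\varsigma$ to each cell then conserves every value $f(x_i)$ in spite of the
noise.

\subsection{How long information can be kept}

Under additive noise, no surjective CA delays mixing by more than the identity
does, up to a term of lower order.

\begin{corollary}[The identity is asymptotically slowest]
Fix an additive noise with $0<\sigma<1$ and a number $\varepsilon\in(0,1)$. For
every surjective CA on $\Sigma^{\ZZ^d}$ perturbed by this noise,
\[
  \tmix(S_n,\varepsilon)\leq\frac{d\log n}{2\log(1/\sigma)}+O(\log\log n),
\]
where the implied constant may depend on the CA. Equality holds for the
identity.
\end{corollary}

\begin{proof}
We always have $\rho_t\leq\sigma^t$. For the identity, the characters of a
single cell are eigenfunctions of $\Phi$, so $\rho_t=\sigma^t$. Apply
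Theorem~\ref{thm:sharp}(b).
\end{proof}

For comparison, let $\kappa=\abs{\Sigma}\min q$ for a positive additive noise
$q$. The proof of~\eqref{eq:taati} in~\cite{Taati} gives exponents below
$-\frac12\log(1-\kappa)$. Since $\sigma\leq1-\kappa$, the optimal exponent
$\gamma$ is at least twice this value.

\section{Discussion}\label{sec:discussion}

\paragraph*{What happens in one dimension?}
Theorem~\ref{thm:sharp} holds for $d=1$, but we have not proved
Theorem~\ref{thm:class} in that case. Our transmission mechanism blurs
positions. Toom's theorem tolerates this, whereas the one-dimensional automaton
of G\'acs~\cite{Gacs} cannot be used as it stands without an agreed division of
the line into blocks. Does the same classification hold on the line?

\paragraph*{How large must the neighbourhood be?}
Taati~\cite{Taati} asked how much irreversibility a CA needs in order to compute
reliably. Under the biased noises of Theorem~\ref{thm:biased}, in three
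dimensions, the rule needs none, because the noise removes the entropy. The
price in our construction is a very large neighbourhood that depends on
$\theta$. How must the smallest possible radius grow as the bias tends to zero?
Can a single reversible CA withstand the noise $(1-\varepsilon)I+\varepsilon\theta$
for all sufficiently small $\varepsilon>0$, where $\theta$ is a given positive
biased noise?

\end{document}
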